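# The Price of a Prescribed Lyapunov Function in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Chen (2026) studied how many samples are needed to learn a near-optimal policy that satisfies a geometric drift inequality for a prescribed potential $W$ in a countable MDP. They found that stability can cost far more than reward. We show that this excess comes from requiring $W$ itself to be the certificate. For bounded jumps, drift margin $\zeta$ and slack $\kappa$, a relative distortion $\eta$ of the certificate reduces the stability cost per state-action pair from order $(\kappa\zeta)^{-2}$ to the minimum of this quantity and $(\kappa\eta\zeta)^{-1}$. We prove upper and lower bounds, matching up to logarithms, for every $\eta\in[0,\kappa]$ and every polynomial drift condition. Under polynomial drift, any fixed $\eta>0$ can lower the accuracy exponent. We also determine the rate when jumps from the reference state are bounded, which Lu and Chen left open, and when jumps have only a finite moment of order at least two.

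## 1 Introduction

A controller for a queue or a robot is useful only if it keeps the state from escaping. This is often expressed by a drift inequality: a known potential $W$ must decrease in expectation away from a reference state. With unknown dynamics, samples are needed both to find rewarding actions and to check the inequality.

Lu and Chen (2026) separated these two costs under geometric drift. In the notation of Sections 2 and 3, they proved the sample bound

$$\widetilde O\left[|\mathcal A|c_W\beta^\nu\left(\frac1{\zeta^{\nu+1}\varepsilon^{\max\{2,\nu\}}}+\frac{\alpha-1+\zeta}{\kappa^2\zeta^{\nu+2}\varepsilon^\nu}\right)\right],\tag{1}$$

with a matching lower bound for $\alpha\le2$. The second term is the cost of stability, and it dominates when $\nu\ge2$. Their learner must certify its policy with $W$ itself, although the usual consequences of drift follow from any comparable function. This suggests a question:

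*How much of the cost of stability is due to the exact form of the prescribed inequality?*

Our contributions are as follows.

- **Flexible certificates.** We allow any certificate between $(1-\eta)W$ and $W$. A slightly concave function of $W$ gains extra drift exactly where drift is hard to estimate. The stability cost is then at most $\alpha/(\kappa\eta)$ times the performance cost.
- **Minimax rates under polynomial drift.** We obtain matching bounds for the condition $PW\le W-\zeta W^\theta$, for all $\theta\in(0,1]$, $\alpha\ge1$ and $0\le\eta\le\kappa$. Bound (1) is the case $\theta=1$, $\eta=0$.
- **Sharp rates under other movement conditions.** If jumps from the reference state are also bounded, the accuracy exponent in (1) becomes $\max\{2,\nu/\lambda\}$ for an explicit $\lambda>1$. In the other direction, a second moment can replace bounded jumps. Both results hold with $\eta=0$, the original notion of stability.

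The paper is theoretical, and logarithmic factors are not optimized.

### 1.1 Related Work

**Learning in countable MDPs.** The closest work is Lu and Chen (2026). From it we take the model, Lyapunov cores, shell-dependent sampling, confidence bounds on drift, the statewise leave-one-out argument, and lower bounds based on rarely visited states with hidden actions. Switching to a known policy outside a finite region appears in Liu et al. (2022). Shah et al. (2020) study online stability in unbounded spaces.

**Drift conditions and certificates.** Polynomial drift and concave transforms of Lyapunov functions are developed by Jarner and Roberts (2002) and Douc et al. (2004). Using curvature to convert variance into drift goes back at least to Lamperti (1960). Hajek (1982) derives tail bounds from drift and controlled increments, and Connor and Fort (2009) treat multi-step drift. Qu et al. (2024) and Han et al. (2026) certify convergence or stability from samples, but do not give minimax rates for constrained policy learning.

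**Sample complexity of average-reward learning.** For finite MDPs, sharp span-based rates are due to Zurek and Chen (2024, 2026). Our analysis builds on the total-variance method of Azar et al. (2013) and the decoupling of Agarwal et al. (2020). Polynomial drift requires a localized variance bound, because return times grow polynomially across the core.

## 2 Problem Formulation

### 2.1 Average-Reward MDPs with a Potential

The MDP has a countable state space $\mathcal S$, a finite action set $\mathcal A$, an unknown kernel $P$ and unknown mean rewards $r$. A query at $(s,a)$ returns an independent pair consisting of a reward in $[0,1]$ and a next state $S'$. Policies are stationary and randomized, and play a fixed action $a_\circ$ at a reference state $s_\circ$. We write $\rho(\pi)$ for the long-run average reward. For stable policies it does not depend on the initial state (Theorem 3.1).

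A potential $W:\mathcal S\to[1,\infty)$ with $W(s_\circ)=1$ is known. For $\zeta\in(0,1)$ and $\theta\in(0,1]$, put
$$z(w)=\zeta w^{\theta-1},\qquad z_s=z(W(s)).$$

### 2.2 Stability with a Flexible Certificate

**Definition 2.1 (Benchmark).** Let $\Pi$ be the set of policies with $P^\pi W(s)\le(1-z_s)W(s)$ for all $s\ne s_\circ$, and let $\rho^\star=\sup_{\pi\in\Pi}\rho(\pi)$.

The learner knows one policy $\pi_{\rm stab}\in\Pi$. Throughout, $0<\kappa\le1/2$ and $0\le\eta\le\kappa$.

**Definition 2.2 (Stable near-optimal policy).** A policy is *$(\kappa,\eta)$-stable* if some $V:\mathcal S\to[1,\infty)$ satisfies $(1-\eta)W\le V\le W$ and
$$P^\pi V(s)\le\big(1-(1-\kappa)z_s\big)V(s)\qquad\text{for all }s\ne s_\circ.\tag{2}$$
It is *$\varepsilon$-optimal* if $\rho(\pi)\ge\rho^\star-\varepsilon$.

For $\theta=1$ and $\eta=0$ this is the problem of Lu and Chen (2026). Distortion changes the guarantee very little. Let $\tau=\inf\{t\ge1:S_t=s_\circ\}$. When $\theta=1$, iterating (2) from $s\ne s_\circ$ gives
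$$\mathbb E_s[W(S_t);\tau>t]\le(1-\eta)^{-1}\big(1-(1-\kappa)\zeta\big)^tW(s).\tag{3}$$

## 3 Excursions and Reshaped Potentials

### 3.1 Lyapunov Cores

Let $\mathcal K_w=\{s:W(s)\le w\}$. For a transition from $s$ to $S'$, write $Y=W(S')/W(s)$.

**Assumption 3.1.** For known $\nu>0$ and $c_W,\alpha,\beta\ge1$:

(a) every $\mathcal K_w$ is enumerable, with $|\mathcal K_w|\le c_Ww^\nu$;

(b) $\mathbb E[W(S')\mid s_\circ,a_\circ]\le\beta$;

(c) $Y\le\alpha$ almost surely at every $(s,a)$ with $s\ne s_\circ$.

The two relevant radii are
$$w_0=(\beta/\zeta)^{1/\theta},\qquad R_\varepsilon=w_0\,\varepsilon^{-1/\theta}.$$

### 3.2 Time Spent Beyond a Core

**Theorem 3.1 (Excursion bound).** *Let $\pi$ be $(\kappa,\eta)$-stable and start at $s_\circ$. Then $\mathbb E\tau<\infty$, and the average reward from any initial distribution equals $\mathbb E\sum_{t<\tau}r^\pi(S_t)/\mathbb E\tau$. If $T(w)$ is the first time that $W(S_t)>w\ge1$, then*
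$$\mathbb E(\tau-T(w))_+\le8(\log w+1/\theta)(w_0/w)^\theta.$$

### 3.3 A Concave Certificate

For $\Lambda\ge2$, define
$$V=(1-\eta/2)W+(\eta/2)W^{1-1/\Lambda}.\tag{4}$$
Then $V\ge1$ and $(1-\eta)W\le V\le W$. Write $X=V(S')/V(s)$.

**Proposition 3.1 (Curvature gives drift).** *The ratio $X$ lies between $1$ and $Y$. There is $c_s\in[1-\eta/2,1]$ such that $X\le1+c_s(Y-1)$. If $y_0\ge1$ and $y_0W(s)\le e^\Lambda$, then*
$$X\le1+c_s(Y-1)-\frac{\eta}{24y_0\Lambda}(Y-1)^2\,\mathbf 1\{Y\le y_0\}.\tag{5}$$

The last term is proportional to the squared fluctuation of $W$. That same fluctuation determines the error in estimating drift, so the gain can pay for the error.

## 4 Learning Algorithm Design

The algorithm, FlexCore, draws one nonadaptive batch of samples, constructs feasible action mixtures, and solves an empirical Bellman equation.

### 4.1 Shell-Dependent Sampling

Define the stability cost of one state-action pair at margin $z$ by
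$$n_{\rm stab}(z)=\min\left\{\frac{\alpha-1+z}{\kappa^2z^2},\ \frac{\alpha}{\kappa\eta z}\right\},$$
where the second entry is infinite if $\eta=0$. This function is nonincreasing and is at least $\alpha/(\kappa z)$ for $z\le1$.

Let $\Lambda=C_0\log\frac{2|\mathcal A|c_W\alpha\beta}{\kappa\zeta\varepsilon\delta}$, with $C_0$ large in terms of $(\nu,\theta)$. For $j\ge0$ put
$$w_j=2^jw_0,\qquad m_j=2^{-\theta j},\qquad D_j=1/z(w_j).$$
Here $m_j$ is the occupancy scale and $D_j$ is the time scale of level $w_j$. Let $L$ be the least integer with $m_L\le\varepsilon/\Lambda$. Set $R=w_L$ and $K=\mathcal K_R\setminus\{s_\circ\}$.

Partition $\mathcal K_R$ into the blocks $B_{-1}=\{s_\circ\}$, $B_0=\mathcal K_{w_0}\setminus\{s_\circ\}$ and $B_j=\mathcal K_{w_j}\setminus\mathcal K_{w_{j-1}}$ for $1\le j\le L$. For $j\ge0$ let $j^+=\min\{L,j+\lceil\log_2\alpha\rceil\}$. For the reference block, set $m_{-1}=1$, $D_{-1}=D_0$ and $(-1)^+=L$. With $q_j=\max_{j\le i\le j^+}m_iD_i$, each available pair in $B_j$ receives
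$$n_j=\left\lceil\Lambda^8\left(\frac{m_jq_j}{\varepsilon^2}+D_{j^+}+\mathbf 1\{j\ge0\}\,n_{\rm stab}(1/D_j)\right)\right\rceil\tag{6}$$
samples. Let $\widehat r$ and $\widehat P$ be the empirical rewards and transitions.

### 4.2 Drift Learning

Take $V$ from (4). For $s\in K\cap B_j$, let $\widehat X$ and $\widehat v$ be the sample mean and unbiased sample variance of $X$ at $(s,a)$. Define
$$\overline X(s,a)=\widehat X+\sqrt{\frac{2\widehat v\Lambda}{n_j}}+\frac{7\alpha\Lambda}{3(n_j-1)},$$
$$U(s)=\Big\{\pi_s\in\Delta(\mathcal A):\sum_a\pi_s(a)\overline X(s,a)\le1-(1-\kappa)z_s\Big\}.$$
The set $U(s_\circ)$ contains only $a_\circ$. If some $U(s)$ is empty, the algorithm returns $\pi_{\rm stab}$.

### 4.3 Constrained Planning

Otherwise it finds $g\in[0,1]$ and a function $h$ vanishing off $K$ such that
$$g+h(s)=\max_{\pi_s\in U(s)}\big\{\widehat r(s,\pi_s)+\widehat P_{s,\pi_s}h\big\},\qquad s\in\mathcal K_R.\tag{7}$$
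The output $\widehat\pi$ plays a maximizer on $\mathcal K_R$ and follows $\pi_{\rm stab}$ elsewhere.

## 5 Theoretical Guarantees

Define
$$N_{\rm perf}=\frac{w_0}{\beta}\left(\frac{|\mathcal A|c_Ww_0^\nu\,\Gamma}{\varepsilon^2}+\varepsilon^{-1/\theta}\right),\qquad N_{\rm stab}=|\mathcal A|c_WR_\varepsilon^\nu\;n_{\rm stab}\big(z(R_\varepsilon)\big),$$
where
$$\Gamma=\max\big\{x^{\nu-\theta}y^{1-2\theta}:1\le x\le y\le\min(\alpha x,\varepsilon^{-1/\theta})\big\}.$$
For $\theta\ge1/2$ we have $\Gamma/\varepsilon^2=\varepsilon^{-\max\{2,(\nu+1-\theta)/\theta\}}$. For $\theta<1/2$ the same holds within a factor $\alpha^{1-2\theta}$. The notation $\widetilde O$ hides powers of $\Lambda$ and constants depending on $(\nu,\theta)$.

### 5.1 Upper Bound

**Theorem 5.1 (Sample complexity of FlexCore).** *Under Assumption 3.1, for all $\varepsilon,\delta\in(0,1)$, FlexCore uses $\widetilde O(N_{\rm perf}+N_{\rm stab})$ samples. With probability at least $1-\delta$, its output is $(\kappa,\eta)$-stable and $\varepsilon$-optimal.*

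**Which cost dominates.** Taking $x=y=\varepsilon^{-1/\theta}$ in $\Gamma$ gives
$$N_{\rm perf}\ge\frac{|\mathcal A|c_WR_\varepsilon^\nu}{z(R_\varepsilon)},\qquad\text{and hence}\qquad N_{\rm stab}\le\frac{\alpha}{\kappa\eta}N_{\rm perf}.\tag{8}$$
For fixed $\alpha$, $\kappa$ and $\eta>0$, stability therefore adds only a constant factor. When $\theta=1$, $\nu\ge2$ and $\alpha=2$, the rate $\zeta^{-(\nu+2)}\varepsilon^{-\nu}$ of (1) improves to $\zeta^{-(\nu+1)}\varepsilon^{-\nu}$.

**Accuracy exponents.** With the other parameters fixed and $\alpha>1$, the exponent of $1/\varepsilon$ is
$$\max\Big\{2,\frac1\theta,\frac{\nu+2-2\theta}\theta\Big\}\ \text{ if }\eta=0,\qquad\max\Big\{2,\frac1\theta,\frac{\nu+1-\theta}\theta\Big\}\ \text{ if }\eta>0.$$
A quadratic potential on $d$ queues has $\theta=1/2$ and $\nu=d/2$. For these exponents, distortion lowers the rate from $\varepsilon^{-(d+2)}$ to $\varepsilon^{-(d+1)}$.

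**Multi-step drift for $W$ itself.** Let $\theta=1$, $1\le t_0\le2/\zeta$ and $\eta=\kappa\zeta t_0/2$. Since $(1-\eta)^{-1}\le e^{2\eta}$, inequality (3) gives
$$\mathbb E_s[W(S_t);\tau>t]\le\big(1-(1-2\kappa)\zeta\big)^tW(s)\qquad\text{for all }t\ge t_0.$$
Also $n_{\rm stab}(\zeta)\le2\alpha/(t_0\kappa^2\zeta^2)$. Asking for drift over $t_0$ steps thus divides the cost $\alpha/(\kappa\zeta)^2$ by a factor of order $t_0$.

### 5.2 Matching Lower Bound

**Theorem 5.2 (Minimax lower bound).** *There are $c,C>0$, depending only on $(\nu,\theta)$, with the following property. Let $|\mathcal A|\ge2$, $\beta\ge2$, $\zeta\le1/64$, $\varepsilon\le c$ and $c_Ww_0^\nu\ge C$. If $\eta>0$ and $\alpha>1$, assume also $c_WR_\varepsilon^\nu\ge C/(\alpha-1)$. Suppose a possibly adaptive algorithm returns a $(\kappa,\eta)$-stable $\varepsilon$-optimal policy with probability at least $2/3$ on every instance satisfying Assumption 3.1. Then on some instance its expected number of queries is at least $c(N_{\rm perf}+N_{\rm stab})$.*

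The extra condition for $\eta>0$ holds for all small $\varepsilon$.

### 5.3 Other Movement Conditions

The hard instances of Lu and Chen (2026) use long jumps from $s_\circ$. Their Section 5.2 leaves open the sharp rate when such jumps are forbidden and $\alpha>1$ is fixed.

**Theorem 5.3 (Bounded movement everywhere).** *Let $\theta=1$ and fix $\alpha,\beta>1$. Suppose that Assumption 3.1(c) also holds at $(s_\circ,a_\circ)$. Put*
$$\lambda=1+\log_\alpha\frac1{1-\zeta},\qquad N'=\frac{|\mathcal A|c_W}{\zeta^\nu}\left(\frac1{\zeta\,\varepsilon^{\max\{2,\nu/\lambda\}}}+\frac{n_{\rm stab}(\zeta)}{\varepsilon^{\nu/\lambda}}\right).$$
*For $\zeta\le1/2$, the guarantee of Theorem 5.1 is attained with $\widetilde O(N')$ samples. If $|\mathcal A|\ge2$, $c_W\ge C$ and $\zeta,\varepsilon\le c$, then success probability $2/3$ requires $cN'$ expected queries. Constants depend on $(\nu,\alpha,\beta)$.*

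The phase transition therefore moves from $\nu=2$ to $\nu=2\lambda$.

**Theorem 5.4 (Unbounded movement).** *Let $\theta=1$ and $p\ge2$. Replace Assumption 3.1(c) by $\mathbb E[Y^p\mid s,a]\le M_p$ for $s\ne s_\circ$. Then a truncated version of FlexCore satisfies Theorem 5.1 with $n_{\rm stab}(\zeta)$ replaced by*
$$n_p=\frac1{\kappa^2\zeta^2}\max\Big\{1,\frac\eta{\kappa\zeta}\Big\}^{-\frac{p-2}{p-1}}.$$
*Theorem 5.2 holds with the same replacement, and without its condition involving $\alpha$, provided $M_p$ exceeds a constant depending on $p$. Constants depend on $(\nu,p,M_p)$.*

In particular, a second moment suffices for the rate (1) with $\alpha=2$. Distortion helps only when higher moments are controlled.

## 6 Conclusion

With bounded jumps and a constant slack, a constant distortion of the certificate makes stability no more expensive than performance. The bounds above describe the whole tradeoff for $\eta\le\kappa$ under polynomial drift. Sharp logarithmic factors and drift toward a reference set are not addressed here.

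## A Appendix Roadmap

Appendix B derives the upper bound from the results of Appendices C–G. Appendix H proves the lower bound, and Appendix I treats the other movement conditions.

The quantities $|\mathcal K_R|$, $|\mathcal A|$, $\alpha$, $R$, $D_L$, $n_j$ and $1/\delta$ are all bounded by a power of $\Lambda e^{\Lambda/C_0}$, with exponent depending only on $(\nu,\theta)$. By enlarging $C_0$, we may therefore assume that $\Lambda$ exceeds any fixed constant and any fixed multiple of their logarithms. In particular, $L+2\le\Lambda$, and our union bounds over events of probability $O(e^{-\Lambda})$ each cost at most $\delta/2$. In Appendices B–G, $C$ is an absolute constant.

We use Bernstein's inequality in the following form. For $n$ independent copies of $Z$ with $|Z|\le b$,
$$|\bar Z-\mathbb EZ|\le\sqrt{2\Lambda\operatorname{Var}Z/n}+2b\Lambda/n$$
with probability at least $1-2e^{-\Lambda}$.

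## B Proof of Theorem 5.1

Fix $\pi^\dagger\in\Pi$ with $\rho(\pi^\dagger)\ge\rho^\star-\varepsilon/2$. Work on the events of Lemmas D.1 and F.1, which hold together with probability at least $1-\delta$.

**Step 1: Stability.** By Lemma D.1, every $U(s)$ contains $\pi^\dagger(\cdot\mid s)$. The output satisfies (2) on $K$ by part (b) of that lemma, and outside $\mathcal K_R$ by part (a).

**Step 2: Optimality.** Let $(\widehat g,\widehat h)$ solve (7). Let $(g^\dagger,h^\dagger)$ solve it with the sets $U^\dagger(s)=U(s)\cap\{\pi^\dagger(\cdot\mid s)\}$. Lemma E.1 gives $\widehat g\ge g^\dagger$. By Theorem F.1,
$$\rho(\widehat\pi)\ge\widehat g-\varepsilon/4\ge g^\dagger-\varepsilon/4\ge\rho(\pi^\dagger)-\varepsilon/2\ge\rho^\star-\varepsilon.$$

**Step 3: Sample count.** This is done in Appendix G. □

## C Excursions and Reshaping

### C.1 Proof of Theorem 3.1

For a certificate $V$, define
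$$\Phi(v)=\frac4\zeta\int_1^vu^{-\theta}\,du,\qquad H=\Phi(V).$$
The function $\Phi$ is increasing and concave, and $\Phi(v)\le(4/\zeta)v^{1-\theta}\log v$. Since $V\ge W/2$, we have $z_s\ge\zeta V(s)^{\theta-1}/2$. The tangent bound for $\Phi$ at $V(s)$ then shows that, for any distribution $Q$,
$$QV\le(1-z_s/2)V(s)\quad\Longrightarrow\quad QH\le H(s)-1.\tag{9}$$

Because $\kappa\le1/2$, this applies to each row of $P^\pi$ off $s_\circ$. Optional stopping shows that the mean hitting time of $s_\circ$ from $s$ is at most $H(s)$. As $H\le4V/\zeta$, we get $\mathbb E\tau\le1+4\beta/\zeta$. The renewal-reward theorem and bounded convergence give the formula for $\rho(\pi)$.

The process $V(S_{t\wedge\tau})$, $t\ge1$, is a nonnegative supermartingale. Hence $\mathbb E[V(S_{T(w)});T(w)<\tau]\le\beta$. At any state with $W>w$,
$$\frac HV\le\frac8\zeta W^{-\theta}\log W\le\frac8\zeta w^{-\theta}(\log w+1/\theta).$$
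The claim follows from $\mathbb E(\tau-T(w))_+\le\mathbb E[H(S_{T(w)});T(w)<\tau]$. □

### C.2 Proof of Proposition 3.1

Write $V=f(W)$ and $w=W(s)$. The function $f$ is increasing and $f(u)/u$ is nonincreasing, so $X$ lies between $1$ and $Y$. Put $c_s=wf'(w)/f(w)$. Then $c_s\in[1-\eta/2,1]$, since $(1-\eta/2)w\le wf'(w)\le f(w)\le w$. Concavity gives $X\le1+c_s(Y-1)$.

For $0<u\le y_0w\le e^\Lambda$,
$$-f''(u)=\frac\eta{2\Lambda}\Big(1-\frac1\Lambda\Big)u^{-1-1/\Lambda}\ge\frac{\eta}{4e\Lambda y_0w}.$$
Taylor's formula, $f(w)\le w$ and $8e<24$ now give (5). □

## D Drift Learning and Global Stability

**Lemma D.1.** *(a) Every $\pi\in\Pi$ satisfies (2) with the certificate (4).*

*(b) With probability at least $1-\delta/2$, the following holds for all $s\in K$. Every mixture in $U(s)$ satisfies (2) at $s$, and $U(s)$ contains $\pi(\cdot\mid s)$ for every $\pi\in\Pi$.*

*Proof.* Under $\pi\in\Pi$, write $\mathbb EY=1-d$, where $z_s\le d\le1$. Proposition 3.1 gives $\mathbb EX\le1-(1-\kappa/2)d$, which proves (a).

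For (b) we use Maurer and Pontil (2009, Theorems 4 and 10). For $n\ge2$ i.i.d. variables in $[0,1]$, each of the inequalities
$$\mathbb EZ\le\bar Z+\sqrt{2\widehat v\Lambda/n}+\frac{7\Lambda}{3(n-1)},\qquad\sqrt{\widehat v}\le\sqrt{\operatorname{Var}Z}+\sqrt{\frac{2\Lambda}{n-1}}$$
fails with probability at most $2e^{-\Lambda}$. Apply these and Bernstein's inequality to $X/\alpha$, and use $|X-1|\le|Y-1|$. With $n=n_j$ for $s\in B_j$, a union bound gives, for all pairs,
$$0\le\overline X(s,a)-\mathbb E_{s,a}X\le C\sqrt{\Lambda\,\mathbb E_{s,a}(Y-1)^2/n}+C\alpha\Lambda/n.\tag{10}$$
The left inequality shows that mixtures in $U(s)$ satisfy (2).

Now fix $\pi\in\Pi$. Put $\sigma^2=\mathbb E(Y-1)^2$ under $\pi$ at $s$, and $\chi=\eta/(24\alpha\Lambda)$. Averaging (10) over actions and using (5) with $y_0=\alpha$ gives
$$\sum_a\pi(a\mid s)\overline X(s,a)\le1-(1-\kappa/2)d-\chi\sigma^2+C\sqrt{\Lambda\sigma^2/n}+C\alpha\Lambda/n.\tag{11}$$
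We have $n\ge\Lambda^8n_{\rm stab}(d)\ge\Lambda^8\alpha/(\kappa d)$, so the last term is at most $\kappa d/4$. There are two cases for the square root.

- Suppose $n_{\rm stab}(d)$ equals its first entry. From $Y^2\le\alpha Y$ we get $\sigma^2\le\alpha-1+d$. The square-root term is then at most $C\Lambda^{-7/2}\kappa d\le\kappa d/4$.
- Suppose it equals its second entry. By the AM–GM inequality, the square-root term is at most
$$\chi\sigma^2+\frac{C^2\Lambda}{4\chi n}\le\chi\sigma^2+6C^2\Lambda^{-6}\kappa d\le\chi\sigma^2+\kappa d/4.$$

In both cases (11) is at most $1-(1-\kappa)d\le1-(1-\kappa)z_s$. □

## E Constrained Planning

From now on $H=\Phi(V)$, with $V$ as in (4). For $s\in K$ and $\pi_s\in U(s)$, the inequality $\overline X\ge\widehat X$ and (9) give
$$\widehat P_{s,\pi_s}(H\mathbf 1_K)\le H(s)-1.\tag{12}$$
This holds for every realization of the data. Moreover $H\le4D_j\log R$ on $\mathcal K_{w_j}$, so $1+2H\le\Lambda D_j$ there.

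**Lemma E.1.** *Use nonempty compact sets $U'(s)\subseteq U(s)$ in (7), and consider functions vanishing off $K$.*

*(a) For $g\in[0,1]$, the equations on $K$ have a unique solution $h_g$. It satisfies $|h_g|\le H$ and $|h_g-h_{g'}|\le|g-g'|H$. Exactly one $g$ also solves the equation at $s_\circ$, and it does not increase when the sets shrink.*

*(b) Fix $s\in K$ and $|u|\le H(s)$. Replace the equation at $s$ by $h(s)=u$, so that $U'(s)$ is not used. There is a unique solution $h_{g,u}$. It satisfies $|h_{g,u}|\le H$ and*
$$|h_{g,u}-h_{g',u'}|\le|u-u'|+|g-g'|H.$$
*If $h_g$ is defined, then $h_g=h_{g,h_g(s)}$.*

*Proof.* By (12), the update $h\mapsto\max\{\widehat r-g+\widehat Ph\}$ is a contraction in the norm $\max_K|h|/H$. This remains true when one coordinate is held fixed. The update preserves the bound $|h|\le H$. For two parameter choices, it also preserves the stated bound on the difference. Iteration proves these claims, and uniqueness gives the last identity in (b).

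The update is monotone, so $h_g$ is nonincreasing in $g$ and nondecreasing in the sets. Also $h_0\ge0\ge h_1$. Thus $g\mapsto\widehat r(s_\circ,a_\circ)-g+\widehat P_{s_\circ,a_\circ}h_g$ is continuous, strictly decreasing, nonnegative at $0$ and nonpositive at $1$. Its root is nondecreasing in the sets. □

## F Localized Plug-In Evaluation

Put $b_j=\Lambda D_{j^+}$, and write $b(s)=b_j$ for $s\in B_j$. If a function vanishes off $K$ and is bounded by $H$, then its absolute value is at most $b_j-1$ at every state of $B_j$ and at every possible successor.

### F.1 Step 1: Row Errors

**Lemma F.1.** *With probability at least $1-\delta/2$, the following holds whenever all sets $U^\dagger(s)$ are nonempty. For $h\in\{\widehat h,h^\dagger\}$ and every sampled pair with $s\in B_j$,*
$$\big|(\widehat r-r)(s,a)+(\widehat P-P)_{s,a}h\big|\le C\sqrt{\frac{(1+\operatorname{Var}_{s,a}h)\Lambda}{n_j}}+\frac{Cb_j\Lambda}{n_j}.\tag{13}$$

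*Proof.* Fix $s\in K$ and one of the two families of sets. Define $h_{g,u}$ by Lemma E.1(b), setting it to zero if a set at another state is empty. The set at each state depends only on the samples at that state. Hence $h_{g,u}$ is independent of the samples at $s$.

Take a grid of mesh $1/(n_j\Lambda D_L)$ in each of $g$ and $u$. Condition on the other samples. At each grid point, apply Bernstein's inequality to the sampled reward plus $h_{g,u}(S')$. This variable is bounded by $b_j$ and has variance at most $1+2\operatorname{Var}_{s,a}h_{g,u}$. A union bound proves (13) for all grid functions.

By Lemma E.1(b), $h$ is within $1/n_j$ of a grid function in supremum norm. This changes the left side of (13) by at most $2/n_j$, and the standard deviation by at most $1/n_j$. At $s_\circ$, use the same argument with $h_g$, which does not depend on the reference samples. □

### F.2 Step 2: Variance in Each Block

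Let $(\pi,g,h)$ be either $(\widehat\pi,\widehat g,\widehat h)$ or $(\pi^\dagger,g^\dagger,h^\dagger)$. For $s\in\mathcal K_R$, let $e(s)$ be the $\pi$-average of the signed error in (13). Let $v(s)$ be the variance of $h(S')$ under $P^\pi(s,\cdot)$. By Jensen's inequality and the law of total variance, (13) holds with $e(s)$ and $v(s)$. Equation (7) becomes
$$h-P^\pi h=r^\pi-g+e\qquad\text{on }\mathcal K_R.\tag{14}$$
Put $\bar e=1+|e|$, so that $|h-P^\pi h|\le\bar e$.

Run $\pi$ from $s_\circ$ in the true MDP. Let $\tau_K=\inf\{t\ge1:S_t\notin K\}$, and let $T_j\ge0$ be the first visit to $B_j$. Define
$$\mu_j(\varphi)=\frac1{\mathbb E\tau}\,\mathbb E\sum_{T_j\le t<\tau_K}\varphi(S_t),\qquad\mu=\mu_{-1}.$$
Then $\mu_j\le\mu$, with equality on $B_j$. Also $\mu_j(1)\le\Lambda m_j$. This is trivial for $j\le0$, and follows from Theorem 3.1 at $w=w_{j-1}$ for $j\ge1$.

**Lemma F.2.** *For every block, $\mu(v\mathbf 1_{B_j})\le8\Lambda^3q_j$.*

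*Proof.* Let $\psi\ge0$ be convex and continuously differentiable, with $\psi(0)=0$. Define
$$J_\psi=P^\pi\psi(h)-\psi(h)-\psi'(h)(P^\pi h-h)\ge0.$$
Since $h(S_{\tau_K})=0$, Dynkin's formula gives $\mu_j(P^\pi\psi(h)-\psi(h))\le0$. Therefore
$$\mu_j(J_\psi)\le\mu_j\big(|\psi'(h)|\,\bar e\big).\tag{15}$$
If $\psi''\ge\gamma$ on $[1-b(s),b(s)-1]$, then $J_\psi(s)\ge\gamma v(s)/2$. We use two choices of $\psi$.

First take $\psi'(x)=\operatorname{sgn}(x)\log(1+|x|)$. Then $J_\psi\ge v/(2b)$ and $|\psi'(h)|\le\Lambda$, so $\mu_j(v/b)\le2\Lambda\mu_j(\bar e)$. Since $n_i\ge\Lambda^7b_i$ in every block, (13) and AM–GM give $|e|\le1+v/(4\Lambda b)$. It follows that $\mu_j(\bar e)\le2\mu_j(1)+\mu_j(\bar e)/2$. Hence
$$\mu_j(\bar e)\le4\Lambda m_j,\qquad\mu_j(\bar e\mathbf 1_{B_i})\le4\Lambda\min\{m_i,m_j\},$$
where the second bound uses $\mu_j\le\mu=\mu_i$ on $B_i$.

Next let $\psi'(x)$ be $x$ clipped to $[-b_j,b_j]$. Then $J_\psi\ge v/2$ on $B_j$, and $|\psi'(h)|\le\Lambda\min\{D_i,D_{j^+}\}$ on $B_i$. By (15),
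$$\mu(v\mathbf 1_{B_j})\le8\Lambda^2\sum_{i=-1}^L\min\{D_i,D_{j^+}\}\min\{m_i,m_j\}.$$
A summand is at most $m_jD_j$ if $i<j$, equals $m_iD_i$ if $j\le i\le j^+$, and is at most $m_{j^+}D_{j^+}$ if $i>j^+$. Each is at most $q_j$, and there are at most $\Lambda$ summands. □

### F.3 Step 3: Summing the Blocks

**Theorem F.1.** *For both triples, $|\rho(\pi)-g|\le\varepsilon/4$.*

*Proof.* Sum (14) over $0\le t<\tau_K$ and take expectations. The left side vanishes because $h(S_0)=h(S_{\tau_K})=0$. Since $\tau-\tau_K=(\tau-T(R))_+$, Theorem 3.1 gives
$$|\rho(\pi)-g|\le\mu(|e|)+\mathbb E(\tau-T(R))_+\le\mu(|e|)+\varepsilon/8.$$
By (13), Cauchy–Schwarz, Lemma F.2 and $m_j\le q_j$,
$$\mu(|e|\mathbf 1_{B_j})\le3C\sqrt{\frac{\Lambda^5m_jq_j}{n_j}}+\frac{C\Lambda^3m_jD_{j^+}}{n_j}.$$
We have $n_j\ge\Lambda^8m_jq_j/\varepsilon^2$ and $q_j\ge m_LD_{j^+}\ge\varepsilon D_{j^+}/(2\Lambda)$. The right side is therefore at most $3C\Lambda^{-3/2}\varepsilon+2C\Lambda^{-4}\varepsilon$. Summing over at most $\Lambda$ blocks gives $\mu(|e|)\le\varepsilon/8$. □

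## G Sample Counting

Put $\bar x=\varepsilon^{-1/\theta}$. Then $2^L\le2\Lambda^{1/\theta}\bar x$ and $D_0=w_0/\beta$. For $0\le j\le i\le j^+$, write $x=2^j$ and $y=2^i\le2\alpha x$. We have
$$|B_j|m_jm_iD_i\le c_Ww_0^\nu D_0\,x^{\nu-\theta}y^{1-2\theta}.$$
The pair $x'=\min\{x,\bar x\}$, $y'=\min\{y,\alpha x',\bar x\}$ is feasible for $\Gamma$. Its coordinates are within a factor $4\Lambda^{1/\theta}$ of $(x,y)$. The first term of (6) therefore contributes $\widetilde O(N_{\rm perf})$ over $K$.

For $j\ge0$, we have $D_{j^+}\le2\alpha D_j\le2n_{\rm stab}(1/D_j)$. Since $z^2n_{\rm stab}(z)$ is nondecreasing,
$$n_{\rm stab}(1/D_j)\le n_{\rm stab}(z(R))\le(R/R_\varepsilon)^2\,n_{\rm stab}(z(R_\varepsilon)).$$
The other terms of (6) thus contribute $\widetilde O(N_{\rm stab})$ over $K$.

Finally, $q_{-1}=D_0\max\{1,2^{(1-2\theta)L}\}$. Hence $n_{-1}=\widetilde O(D_0(\varepsilon^{-2}+\varepsilon^{-1/\theta}))=\widetilde O(N_{\rm perf})$. □

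## H Proof of Theorem 5.2

We use three families, one for each term of the bound. Their maximum is at least a third of their sum. Let $N$ be the number of queries.

### H.1 A Testing Lemma

Consider $m$ states, called *sites*. Each has a default action and $k=|\mathcal A|-1$ candidates. Site $i$ has a hidden label $\xi_i\in\{0,\dots,k\}$. Candidate $\xi_i$ is *good* and the other candidates are *bad*, so label $0$ means that all are bad. Each candidate has one of two fixed transition laws, according to whether it is good or bad. Nothing else depends on $\xi$.

For an output policy, let $\mathsf g$ and $\mathsf b$ be its masses on good and bad candidates, averaged over sites. Let $\mathsf e$ be the fraction of sites with $\xi_i\ne0$.

**Lemma H.1.** *Let $c_1\in(0,1]$, $c_2=c_1/24$ and $m\ge1/c_2$. Suppose $\mathrm{KL}(\text{bad}\,\|\,\text{good})\le\mathsf d$ for every candidate. If, for every $\xi$, the event*
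$$\mathcal E_\xi=\{\mathsf b\le c_2,\ \mathsf g\ge c_1\mathsf e-2c_2\}$$
*has probability at least $2/3$, then $\max_\xi\mathbb E_\xi N\ge c_1^2mk/(9\mathsf d)$.*

*Proof.* We adapt the Pinsker argument of Auer et al. (2002). Draw the labels independently, equal to $0$ with probability $1/2$ and otherwise uniform. Then $\mathbb E[\mathsf g\mathbf 1_{\mathcal E_\xi}]\ge c_1/3-2c_2$.

Fix the labels other than $\xi_i$, and index probabilities by the value of $\xi_i$. Let $N_{i,a}$ count the queries of candidate $a$ at site $i$. For any event determined by the stopped experiment, the binary relative entropy between its probabilities under $\mathbb P_0$ and $\mathbb P_a$ is at most $\mathsf d\,\mathbb E_0N_{i,a}$ (Kaufmann et al., 2016, Lemma 1).

Changing $\xi_i$ from $a$ to $0$ increases $\mathsf b$ by at most $1/m\le c_2$. Pinsker's inequality therefore gives
$$\mathbb E_a[\widehat\pi(a\mid i)\mathbf 1_{\mathcal E_\xi}]\le\mathbb E_0[\widehat\pi(a\mid i)\mathbf 1\{\mathsf b\le2c_2\}]+\sqrt{\mathsf d\,\mathbb E_0N_{i,a}/2}.$$
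Average over the other labels and sum over $(i,a)$ with weights $1/(2mk)$. The left side becomes $\mathbb E[\mathsf g\mathbf 1_{\mathcal E_\xi}]$. The first term on the right is at most $\mathbb E[\mathsf b\mathbf 1\{\mathsf b\le2c_2\}]/k\le2c_2$.

Since $\mathbb E[N_{i,a}\mid\xi_i=0]\le2\mathbb EN_{i,a}$, Jensen's inequality bounds the second term by $\frac12\sqrt{\mathsf d\,\mathbb EN/(mk)}$. Rearranging proves the lemma. □

### H.2 Common Components

A *reservoir* at level $w$ is a state of potential $w$ that returns to $s_\circ$ with probability $2z(w)$ and otherwise stays. A *sink* returns to $s_\circ$ at once. All actions agree at these states, and they satisfy the benchmark drift. Rewards are zero unless specified, and $\pi_{\rm stab}$ always plays the default action.

In H.3 and H.5, the lowest non-reference level is some $w\ge w_0\ge128$. The reference row moves with probability $\beta/(2w)$ to a uniform site of the first layer, and otherwise stays. Its mean potential is at most $1+\beta/2\le\beta$.

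There are at most $c_Ww^\nu/2$ sites and four other states, so the growth condition holds. Adding unreachable sinks with rapidly growing potentials makes the state space infinite. We repeatedly use
$$\frac{\beta}{w\,z(w)}=x^{-\theta}\qquad\text{for }w=w_0x.$$

### H.3 Performance-Learning Family

Take $1\le x\le y\le\alpha x$ such that $\Delta:=768\,\varepsilon y^\theta\le1/2$. Put $w=w_0x$, $z=z(w)$ and $u=zx/y$. Use one layer of $m=\lfloor c_Ww^\nu/2\rfloor$ sites at level $w$, and a reservoir with reward $1$ at level $w_0y$.

A site stays with probability $1-4z$. It enters the reservoir with probability $u$, $u(1+\Delta)$ or $u(1-\Delta)$ under a default, good or bad action respectively. Otherwise it returns to $s_\circ$. Every action has $\mathbb EY\le1-4z+3z/2+4z/w\le1-z$, so all policies belong to $\Pi$.

The expected reward per cycle is
$$G=\frac{y^{-\theta}}{16}\big(1+\Delta(\mathsf g-\mathsf b)\big),$$
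and the mean cycle length is $1+x^{-\theta}/8+G$. Thus $\rho$ has derivative at least $1/2$ as a function of $G$. An optimal policy has $\mathsf g=\mathsf e$ and $\mathsf b=0$. Hence $\varepsilon$-optimality forces $\mathsf e-\mathsf g+\mathsf b\le1/24$. As $\mathsf g\le\mathsf e$, this implies $\mathcal E_\xi$ with $c_1=1$.

Bounding KL by $\chi^2$ gives $\mathsf d\le6u\Delta^2$. Lemma H.1 yields
$$\max_\xi\mathbb E_\xi N\ge c\,|\mathcal A|c_Ww_0^\nu D_0\,x^{\nu-\theta}y^{1-2\theta}\varepsilon^{-2}.$$
The restriction $\Delta\le1/2$ changes the maximum over $(x,y)$ by only a constant factor. This proves the first term of $N_{\rm perf}$.

### H.4 Reference-Row Family

Put $w'=w_0(1000\varepsilon)^{-1/\theta}$. Use two reservoirs at level $w'$, with rewards $1$ and $0$, and one decision state at level $w_0$. The decision state and $s_\circ$ have reward $1/2$. At the decision state, the default action returns to $s_\circ$ with probability $2z(w_0)$ and every other action with probability $4z(w_0)$. Otherwise the state stays.

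The reference row enters the decision state with probability $\beta/(4w_0)$ and one reservoir with probability $\beta/(4w')$, and otherwise stays. Two instances differ only in which reservoir is entered. Both satisfy Assumption 3.1, and all policies belong to $\Pi$.

The mean time per cycle in the reservoir is $G=125\varepsilon\le1/8$. The mean time $u$ at the decision state ranges over $[1/16,1/8]$ as the policy varies. The two average rewards are
$$\frac12\pm\frac{G}{2(1+u+G)}.$$
For any policy, the two optimality gaps sum to at least $G/50>2\varepsilon$. The output laws must therefore differ by at least $1/3$ in total variation.

The two runs can be coupled to agree until a reference query returns a reservoir. That event has probability at most $\beta\,\mathbb EN/(4w')$. Hence $\mathbb EN\ge4w'/(3\beta)\ge cD_0\varepsilon^{-1/\theta}$, which is the second term of $N_{\rm perf}$.

### H.5 Stability-Learning Family

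A flexible certificate can hide a drift violation for a limited number of steps. We build a ladder on which the violation accumulates for longer than that.

**Step 1: Construction.** Let $c_1$ be the absolute constant fixed in Step 3, and $c_2=c_1/24$. Put $w=w_0(c_2/\varepsilon)^{1/\theta}$, $z=z(w)$ and $\bar\alpha=\alpha-1$. Define
$$T=\max\Big\{1,\Big\lceil\frac\eta{\kappa z}\Big\rceil\Big\},\qquad J=\min\{T,\lceil1/\bar\alpha\rceil\},\qquad q=\frac JT,\qquad\sigma^2=z+q\bar\alpha,$$
with $J=1$ if $\alpha=1$. Then $T\le2/z$, $z/2\le q\le1$ and $\alpha^{J-1}\le e$. Also $\alpha<2$ whenever $J>1$.

If $J=T$ or $\alpha=1$, then $\sigma^2=\alpha-1+z$. Otherwise $T\le2\eta/(\kappa z)$ and $J\bar\alpha\ge\alpha/2$, so $\sigma^2\ge\alpha\kappa z/(4\eta)$. In all cases
$$\sigma^2/(\kappa z)^2\ge n_{\rm stab}(z)/4.\tag{16}$$

Put $\Delta=8\kappa z/c_2$. If $\Delta>\sigma^2/8$, then $\sigma^2/(\kappa z)^2\le\sigma^4/(\kappa^2z^3)\le C/z$. By (8) and (16), H.3 with $x=y$ already gives the bound $cN_{\rm stab}$. So assume $\Delta\le\sigma^2/8$.

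Let $m$ be the largest multiple of $J$ not exceeding $c_Ww^\nu/2$. The hypotheses ensure $m\ge c_Ww^\nu/4$. Divide the sites equally among layers $l=0,\dots,J-1$ at levels $w\alpha^l$, and write $z_l=z(w\alpha^l)\in[z/e,z]$. Layer $J$ is a single sink at level $w\alpha^J$. At level $w$, add a reservoir with reward $1$ and another sink.

From a site in layer $l$, a default or good action moves:

- to a uniform state of layer $l+1$ with probability $p^\uparrow=q/(4\alpha)$;
- sideways with probability $p^\to=q/(16J)$, to the reservoir for a candidate and to the level-$w$ sink for the default;
- to $s_\circ$ with probability $p_l^\downarrow$.

Otherwise it stays. Put $e_l=p^\uparrow+p^\to+p_l^\downarrow$, and choose $p_l^\downarrow$ to make the drift exact:
$$1-z_l=1-e_l+\alpha p^\uparrow+\alpha^{-l}p^\to+\frac{p_l^\downarrow}{w\alpha^l}.\tag{17}$$
Equivalently,
$$p_l^\downarrow\Big(1-\frac1{w\alpha^l}\Big)=z_l+\bar\alpha p^\uparrow-(1-\alpha^{-l})p^\to.$$
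The subtracted term is zero if $J=1$, and is at most $q\bar\alpha/16\le\bar\alpha p^\uparrow/2$ otherwise. Hence
$$\frac z3+\frac{q\bar\alpha}{8\alpha}\le p_l^\downarrow\le2z+\frac{q\bar\alpha}{2\alpha},\qquad\frac q8\le e_l\le\min\{5q,1\}.$$

A bad candidate behaves like a good one, except that mass $\Delta/\alpha$ is transferred from the downward move to the upward move. This is valid because $\alpha p_l^\downarrow>\sigma^2/8\ge\Delta$. Using also $\alpha q\ge\sigma^2/2$, we obtain
$$\mathrm{KL}(\text{bad}\,\|\,\text{good})\le\frac{\Delta^2}{\alpha^2}\Big(\frac1{p^\uparrow}+\frac1{p_l^\downarrow}\Big)\le\frac{16\Delta^2}{\sigma^2}.\tag{18}$$

**Step 2: Stability forces small bad mass.** Let $V$ be any certificate for the output, so $V(s_\circ)=1$. Let $v_l\in[1-\eta,1]$ be the average of $V/W$ on layer $l$, and let $\mathsf b_l$ be the average bad mass there.

Divide (2) by $w\alpha^l$, average over the layer, and subtract $v_l$ times (17). This gives
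$$\kappa z_lv_l\ge\frac q4(v_{l+1}-v_l)-\eta p^\to+\mathsf b_l\Delta\Big(v_{l+1}-\frac1{w\alpha^{l+1}}\Big).$$
We used $V/W\ge1-\eta$ at the sideways targets, and dropped the nonnegative contribution of $p_l^\downarrow$. The last bracket is at least $1/4$. Summing over $l$ and using $v_J-v_0\ge-\eta$ yields
$$\frac{\mathsf b\Delta}4\le\kappa z+\frac{\eta q}J=\kappa z+\frac\eta T\le2\kappa z.$$
Thus $\mathsf b\le c_2$.

**Step 3: Near-optimality forces good mass.** If $J>1$, then $z/q\le2/J$ and $\bar\alpha\le2/J$, so $e_l/p^\uparrow\le1+41/J$. Under any policy, a visit to layer $0$ therefore reaches each layer $l<J$ with probability in $[e^{-41},1]$. The entry site is uniform, and $e_l$ does not depend on the action. The expected reward per cycle is
$$\frac\beta{2w}\sum_{l<J}\mathbb P(\text{reach }l\mid\text{reach }0)\,\frac{q}{16Je_l}\,\frac{\mathsf g_l+\mathsf b_l}{2z},$$
where $\mathsf g_l$ is the average good mass in layer $l$. The mean cycle length lies between $1$ and $1+\frac\beta{2w}(8T+\frac1{2z}+1)\le10$.

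Since $\beta/(wz)=\varepsilon/c_2$, there are absolute constants $0<c_4\le1\le C_4$, independent of $c_2$ and $\Delta$, such that
$$c_4\,\frac{\varepsilon}{c_2}(\mathsf g+\mathsf b)\le\rho(\pi)\le C_4\,\frac{\varepsilon}{c_2}(\mathsf g+\mathsf b).$$
Fix $c_1=c_4/C_4$. The policy that plays the good candidate when one exists, and the default otherwise, belongs to $\Pi$. Comparison with it shows that an $\varepsilon$-optimal output has $\mathsf g+\mathsf b\ge c_1\mathsf e-c_2$. With Step 2, this is the event $\mathcal E_\xi$.

Lemma H.1, (16) and (18) now give $\max_\xi\mathbb E_\xi N\ge c|\mathcal A|c_Ww^\nu n_{\rm stab}(z)$. Since $w$ is a constant multiple of $R_\varepsilon$, this is at least a constant times $N_{\rm stab}$. □

## I Other Movement Conditions

Here $\theta=1$, so $D_j=1/\zeta$ and $q_j=m_j/\zeta$.

### I.1 Proof of Theorem 5.3

**Upper bound.** Run FlexCore with $w_0=1/\zeta$ and $m_j=2^{-\lambda j}$. Replace $(\kappa,\eta)$ by $(\kappa',\eta')=(\kappa/\Lambda,\eta/\Lambda)$, which increases $n_{\rm stab}$ by at most a factor $\Lambda^2$.

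By Lemma D.1, both $\widehat\pi$ and $\pi^\dagger$ satisfy $\mathbb EX\le1-(1-\kappa')\zeta$ off $s_\circ$. Proposition 3.1 gives $X\le\alpha$. Define
$$\lambda'=1+\log_\alpha\frac1{1-(1-\kappa')\zeta}.$$
Then $\mathbb EX^{\lambda'}\le\alpha^{\lambda'-1}\mathbb EX\le1$. Thus $V(S_{t\wedge\tau})^{\lambda'}$, $t\ge1$, is a supermartingale starting below $\alpha^{\lambda'}$. It follows that $\mathbb P(T(w)<\tau)\le(2\alpha/w)^{\lambda'}$.

For $\zeta\le1/2$ we have $\lambda\le1+\log_\alpha2$ and $0\le\lambda-\lambda'\le1/(\Lambda\log\alpha)$. Hence $w^{-\lambda'}\le Cw^{-\lambda}$ for $1\le w\le R$. At time $T(w)$ the potential is at most $\alpha w$, so $H\le4\log(\alpha w)/\zeta$. Therefore
$$\mathbb E(\tau-T(w))_+\le C\log(\alpha w)(w_0/w)^\lambda,\qquad1\le w\le R.$$

This replaces the excursion bound in Appendix F. It gives $\mu_j(1)\le\Lambda m_j$ and $\mathbb E(\tau-T(R))_+\le\varepsilon/8$. Since $m_L\ge2^{-\lambda}\varepsilon/\Lambda$, the rest of that appendix applies with adjusted constants. Finally,
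$$|B_j|m_jq_j\le c_W\zeta^{-\nu-1}2^{(\nu-2\lambda)j},\qquad2^L=\widetilde O(\varepsilon^{-1/\lambda}).$$
Summing (6) gives $\widetilde O(N')$.

**Lower bound.** In H.3 with $x=y$, and in H.5, take $w=\alpha^n$ and replace the direct jump from $s_\circ$ by a chain of unrewarded states at levels $\alpha,\dots,\alpha^{n-1}$. The reference row enters the chain with probability $\min\{1,(\beta-1)/(\alpha-1)\}$ and otherwise stays. From level $\alpha^l$, every action advances with probability
$$p_l=\frac{(1-\zeta)\alpha^l-1}{\alpha^{l+1}-1}$$
and otherwise returns to $s_\circ$. The last advance lands on a uniform site of the first layer.

The drift equals $\zeta$, and every jump ratio is at most $\alpha$. The chain has at most $\log_\alpha u$ states of potential at most $u$, so the growth condition holds for $c_W\ge C$.

For $\zeta$ small enough that $(1-\zeta)\alpha\ge\sqrt\alpha$,
$$1-\alpha^{1/2-l}\le\alpha^\lambda p_l\le1.$$
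The product of the lower bounds over $l\ge1$ is positive. The sites are therefore entered with probability $\Theta(w^{-\lambda})$, and the chain takes $O(1)$ expected time regardless of the policy. Write $w=x/\zeta$. Since $\zeta^{\lambda-1}=\Theta(1)$, the entry probability divided by $\zeta$ is $\Theta(x^{-\lambda})$.

The reference row entered H.3 and H.5 only through this ratio and the cycle length. In H.3, take $\Delta=C\varepsilon x^\lambda$. The resulting lower bound is
$$c|\mathcal A|c_W\zeta^{-\nu-1}x^{\nu-2\lambda}\varepsilon^{-2},\qquad1\le x\le(c/\varepsilon)^{1/\lambda}.$$
The two endpoints give the first term of $N'$. In H.5, take $x^{-\lambda}$ within a factor $\alpha^\lambda$ of $\varepsilon/c_2$, which gives the second term. Rounding $w$ to a power of $\alpha$ affects only constants. □

### I.2 Proof of Theorem 5.4

Put
$$y_0=\max\{1,\eta/(\kappa\zeta)\}^{1/(p-1)},\qquad\alpha_*=\Lambda(\kappa\zeta)^{-1/(p-1)},$$
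omitting $\alpha$ from the definition of $\Lambda$. Then $n_p=y_0^{2-p}/(\kappa\zeta)^2\ge\alpha_*/(\Lambda\kappa\zeta)$.

**Upper bound.** Use $j^+=L$ for all blocks, and $n_p$ in (6). Following the truncated-mean method (Bubeck et al., 2013), compute $\overline X$ from $\min\{X,\alpha_*\}$, with $\alpha_*$ in place of $\alpha$, and add $\kappa\zeta/8$. Declare $U(s)$ empty if, for some action, more than a fraction $\zeta/(2\Lambda)$ of the samples have $Y>\alpha_*$.

The moment bound gives
$$\mathbb E[Y;Y>\alpha_*]\le\kappa\zeta/8,\qquad\mathbb P(Y>\alpha_*)\le\zeta/(4\Lambda).$$
The first inequality shows that $\overline X$ remains an upper confidence bound. The second, with Chernoff's bound and $n_j\ge\Lambda^8/\zeta$, shows that the new rule fires with probability at most $e^{-\Lambda}$ per pair.

For a benchmark mixture, put $\sigma_0^2=\mathbb E[(Y-1)^2;Y\le y_0]$, so that $\sigma^2\le\sigma_0^2+M_py_0^{2-p}$. Using (5) at $y_0$, the analogue of (11) is
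$$1-(1-\kappa/2)d-\frac{\eta\sigma_0^2}{24y_0\Lambda}+C\sqrt{\frac{\Lambda\sigma_0^2}n}+C\sqrt{\frac{\Lambda M_py_0^{2-p}}n}+\frac{C\alpha_*\Lambda}n+\frac{\kappa\zeta}8.$$
Since $n\ge\Lambda^8n_p$, each of the last three terms is at most $\kappa\zeta/8$. If $y_0=1$, then $\sigma_0^2\le1$, and the first square-root term is also at most $\kappa\zeta/8$. If $y_0>1$, then $n_p=y_0/(\kappa\eta\zeta)$. AM–GM then bounds that term by the curvature gain plus $\kappa\zeta/8$. Thus Lemma D.1 remains true.

For $\pi_s\in U(s)$, apply the tangent bound behind (9) to the empirical law of $\min\{V(S'),\alpha_*V(s)\}$. Samples with $Y>\alpha_*$ add at most $(\Lambda/\zeta)\cdot\zeta/(2\Lambda)$ to the empirical mean of $H\mathbf 1_K$. Hence
$$\widehat P_{s,\pi_s}(H\mathbf 1_K)\le H(s)-1/2.$$
So (12) holds for $2H$, and Appendices E and F apply with that function. Theorem 3.1 does not use Assumption 3.1(c). Summing (6) gives the stated count.

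**Lower bound.** The family H.3 with $x=y$ has $Y\le1$ and gives the performance term. In H.5 take $\alpha=2y_0$, so $J=1$ and $q\le y_0^{1-p}$. Since $\kappa\zeta y_0^{p-1}\le1$, every row off $s_\circ$ satisfies
$$\mathbb EY^p\le1+(q/4+\Delta)\alpha^{p-1}\le1+2^{p-1}(1+8/c_2).$$
The family is therefore admissible when $M_p$ is at least this constant. For this $\alpha$ we have $n_{\rm stab}(\zeta)\ge n_p$, which gives the stability term. □
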